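# The Geometry of Noisy Feature Mixup

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which hidden representations Noisy Feature Mixup (NFM) selects. The mixing distribution and the noise levels are held fixed, the layers above the mixing point are nonlinear, and weight decay tends to zero. In this regime mixing and noise act as a single regularizer, an inverse-square repulsion between examples with different labels. For the square loss and any distribution with bounded labels, squared distances between optimal features become proportional to *unsquared* distances between conditional mean labels. Neither ingredient alone selects this geometry. When these labels fill an $m$-dimensional region, the features do not flatten: their covariance eigenvalues decay as $i^{-1-1/m}$. For cross-entropy with hard labels and $Beta(\alpha,\alpha)$ mixing of distinct examples, neural collapse occurs if and only if $\alpha\ge1$. On finite training sets, the distance law and the threshold hold simultaneously at all hidden mixing layers of normalized deep ReLU networks of unrestricted width.

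## 1 Introduction

Data augmentation is one of the main ways to control what an overparameterized network learns. Two standard schemes are noise injection [4] and mixup [2], which trains on convex combinations of examples and of their labels. Manifold mixup [3] forms these combinations in a hidden layer. Noisy Feature Mixup (NFM), due to Lim et al. [1], also perturbs the mixed features with additive and multiplicative noise. In their experiments it is more robust than either ingredient.

Hidden features are learned, so augmenting them changes their shape. Existing theory does not say what shape results. Lim et al. expand the loss of a fixed network in a small mixing weight and small noise levels. To second order the two ingredients contribute separate terms, so the expansion detects no interaction between them, and it does not identify the minimizers. Verma et al. [3] argue that hidden mixing flattens representations, by exhibiting a flat solution with zero loss. However, zero loss is compatible with essentially any geometry (Proposition 1).

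In this paper we identify the minimizers in the limit of weak weight decay, without assuming that the mixing weight or the noise levels are small. To output a mixed label, the upper layers must *estimate the mixing weight* from a noisy point on a segment. The mean squared error of this estimate is inversely proportional to the squared length of the segment. For the square loss, balancing this error against weight decay $\rho$ forces the representation $g$ to satisfy
$$\|g(x)-g(x')\|^2\approx\frac{\sigma_{add}}{\sqrt\rho}\,\big\|\mathbb E[y|x]-\mathbb E[y|x']\big\|.$$
Thus NFM learns the square root of the label metric, known in metric geometry as its *snowflake*.

**Contributions.**

- We identify the exact implicit regularizer of NFM in this regime, through a lower bound valid for every network and a matching construction (Theorem 1).
- We show that every near-minimizer has the snowflake geometry (Theorem 2). This gives a power-law feature spectrum (Corollary 1) and separates NFM from both of its ingredients (Proposition 1).
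- For hard labels and cross-entropy, we prove a sharp threshold for neural collapse at $\alpha=1$ (Theorem 3).
- We prove the distance law and the threshold for deep ReLU networks optimized end to end (Theorem 4).

All proofs are in the Supplementary Material (**SM**).

**Notation.** $M_\lambda(a,b):=\lambda a+(1-\lambda)b$ and $\mu:=\min(\lambda,1-\lambda)$. The norm $\|\cdot\|$ is Euclidean, Hilbertian or $L^2$, $v^j$ is a coordinate of $v$, $\odot$ is the entrywise product, and $a_+:=\max(a,0)$. A prime marks an independent copy, and we abbreviate $g(x),g(x')$ to $g,g'$. We write $\mathbb E[X;A]$ for $\mathbb E[X\mathbb 1_A]$. Positive constants $c,C$ may change from line to line.

## 2 Related Work

**Regularization.** Second-order analyses exist for noise injection [4], mixup [5] and their combination [1, 6]. In linear least squares, the combination amounts to a rescaled ridge penalty [7]. The optimal predictor for input mixup is studied in [8], where the mixed points are fixed. Here the mixed points are themselves optimized.

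**Representation geometry.** Neural collapse [9] is the convergence of the features of each class to one vertex of a regular simplex. That paper also shows that the simplex is an optimal code against small Gaussian feature noise, and Proposition 1(b) is a variant of this fact. Most theory treats last-layer features as free variables under a linear head [10], including the analysis of input mixup in [11]. Under weight decay alone, collapse in intermediate layers can be suboptimal [12], while last-layer collapse is optimal in very deep ResNets and transformers [13]. In regression, features collapse onto a subspace of the label dimension [14], which has also been observed in earlier layers [15]. Corollary 1 shows that NFM prevents this at the mixing layers.

**Coding and estimation.** That nonlinear codes can improve estimation in noise goes back to Shannon [16]. Optimizing a representation through its Fisher information is classical in neuroscience [17], where power-law spectra have also been measured [18]. Our main tools are the van Trees inequality [19] and Schoenberg's embedding theorem [20].

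## 3 Noisy Feature Mixup

Let $(x,y)\sim\mathcal D$, with $x\in\mathcal X\subset\mathbb R^d$ and bounded $y\in\mathbb R^K$. We assume that $\eta(x):=\mathbb E[y|x]$ is not almost surely constant. Labels are called *hard* if $y$ is one-hot and determined by $x$.

NFM draws a layer $k$ uniformly from a set $\mathcal S$ of eligible layers and splits the network there as $f_k\circ g_k$. We first study one hidden layer. As in [3], the representation $g:\mathcal X\to\mathbb R^D$ and the head $f$ are arbitrary measurable maps. The width $D$ is also free. Subsection 4.4 returns to parameterized networks.

The head is trained to predict $M_\lambda(y,y')$ from
$$Z:=(\mathbb 1+\tau\xi^{mult})\odot M_\lambda(g,g')+\sigma\xi^{add},\qquad\lambda\sim Beta(\alpha,\alpha),$$
where $\xi^{add}$ and $\xi^{mult}$ are independent standard Gaussian vectors. We fix $\sigma:=\sigma_{add}>0$ and $\tau:=\sigma_{mult}\in[0,1/\sqrt2]$. The main experiments of [1] use $\tau=0.2$ and $\tau=0.5$.

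We consider the square loss, with $\ell(t,u):=\frac12\|t-u\|^2$, and cross-entropy, with $\ell(t,u):=\sum_jt^j\log(t^j/u^j)$. For cross-entropy, labels and outputs are probability vectors and every class has positive probability. Up to a constant independent of $(g,f)$, the NFM loss is
$$\mathcal L(g,f):=\mathbb E\,\ell(t_\lambda,f(Z)),\qquad t_\lambda:=M_\lambda(\eta,\eta').$$
Weight decay enters as a penalty on the features:
$$J_\rho(g,f):=\mathcal L(g,f)+\rho\,\mathbb E\|g\|^2,\qquad J_\rho^*:=\inf_{D,g,f}J_\rho(g,f).$$
A family $(g_\rho,f_\rho)$ is a *near-minimizer* if $J_\rho(g_\rho,f_\rho)\le(1+o(1))J^*_\rho$ as $\rho\to0$.

## 4 Theory

Subsection 4.1 identifies the implicit regularizer, and Subsection 4.2 finds its minimizers. Subsection 4.3 treats hard labels with $\alpha\le1$, where the ends of the segments dominate the loss. Subsection 4.4 transfers the results to deep networks.

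### 4.1 Implicit Regularization of NFM

Define
$$w_\lambda(p,q):=\begin{cases}\|p-q\|^2&\text{for the square loss},\\ \sum_j(p^j-q^j)^2/M_\lambda(p^j,q^j)&\text{for cross-entropy},\end{cases}\qquad w(p,q):=\mathbb E_\lambda w_\lambda(p,q),$$
with $0/0:=0$. For a map $\psi$ from $\mathcal X$ to a separable Hilbert space, let
$$\mathcal E(\psi):=\frac{\sigma^2}2\,\mathbb E\frac{w(\eta,\eta')}{\|\psi-\psi'\|^2}.$$

**Theorem 1.** *Consider the square loss with $\alpha>0$, or cross-entropy with $\alpha>1$. Let $\epsilon\in(0,1)$.*

*(a) There is a constant $C=C(\epsilon,\alpha)$ such that, for all $\mathcal D$, $D$, $g$ and $f$,*
$$\mathcal L(g,f)\ge\frac{1-\epsilon}2\,\mathbb E\frac{\sigma^2w(\eta,\eta')}{\|g-g'\|^2+C\sigma^2}.$$

*(b) For every square-integrable $\psi$ there are pairs $(g_R,f_R)$ with $\mathbb Eg_R=0$ such that*
$$\limsup_{R\to\infty}\mathbb E\Big|R^{-2}\|g_R-g_R'\|^2-\|\psi-\psi'\|^2\Big|\le\epsilon,\qquad\limsup_{R\to\infty}R^2\mathcal L(g_R,f_R)\le\mathcal E(\psi)+\epsilon.$$

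By (a) and Fatou's lemma, representations of scale $R$ and limiting shape $\psi$ satisfy $\liminf R^2\mathcal L\ge\mathcal E(\psi)$. By (b), this is sharp. The energy $\mathcal E$ is an interaction effect: its factor $\sigma^2$ comes from the noise, and its pairwise form comes from mixing.

### 4.2 The Representations Selected by NFM

**Theorem 2 (Snowflake geometry).** *Assume one of the following:*

1. *the square loss and $\alpha>0$;*
2. *cross-entropy and $\alpha\ge3/2$;*
3. *cross-entropy, hard labels and $\alpha>1$.*

*Then $J_\rho^*=(1+o(1))\,\sigma\sqrt\rho\;\mathbb E\sqrt{w(\eta,\eta')}$, and every near-minimizer satisfies*
$$\frac{\sqrt\rho}\sigma\,\|g_\rho(x)-g_\rho(x')\|^2\longrightarrow\sqrt{w(\eta(x),\eta(x'))}\quad\text{in }L^1(\mathcal D\otimes\mathcal D).$$

In case 1 the limit is $\|\eta-\eta'\|$. In case 2 with $\alpha=3/2$ it is $2\|\sqrt\eta-\sqrt{\eta'}\|$, a multiple of the Hellinger distance. In case 3 it is a multiple of $\mathbb 1_{y\ne y'}$, so the classes collapse to a regular simplex, however imbalanced they are.

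In every case the limiting geometry depends on $x$ only through $\eta(x)$, and it separates distinct values of $\eta$. It is nevertheless far from flat.

**Corollary 1 (Power-law spectrum).** *Consider the square loss. Suppose that the law of $\eta$ is supported in an $m$-dimensional affine subspace, and dominates a positive multiple of Lebesgue measure on some ball of that subspace. For every near-minimizer, the ordered eigenvalues of $(\sqrt\rho/\sigma)\,\mathrm{Cov}(g_\rho)$ converge in $\ell^1$ to a sequence with*
$$c\,i^{-1-1/m}\le\theta_i\le C\,i^{-1-1/m}\qquad(i\ge1).$$

In particular, no family of bounded rank is near-optimal, even for a scalar label.

The two ingredients behave differently on their own.

**Proposition 1.** *Consider the square loss, finitely many inputs, and $\tau=0$.*

*(a) Without noise ($\sigma=0$), there are representations with $\mathcal L=0$ and arbitrarily small norm whose shape is arbitrarily close to any prescribed one.*

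*(b) Without mixing ($\lambda\equiv1$), every near-minimizer satisfies $\|g_\rho-g'_\rho\|^2/(8\sigma^2\log(1/\rho))\to\mathbb 1_{\eta\ne\eta'}$.*

Mixing alone selects no geometry, and noise alone makes all distinct labels equidistant. The squared distance $\|\eta-\eta'\|$ selected by NFM is the geometric mean of the equidistant value $1$ and the flat value $\|\eta-\eta'\|^2$.

### 4.3 A Threshold for Neural Collapse

The experiments of [1] mostly use cross-entropy with $\alpha=1$ or $\alpha=0.2$. For hard labels and these values, $w$ is infinite on pairs from different classes.

In this subsection we drop self-pairs from the loss, as in the empirical objective of [3]. That is, we multiply the integrand of $\mathcal L$ by $\mathbb 1_{x\ne x'}$. This changes nothing for atomless inputs. Theorems 1 and 2 hold under either convention, because $w=0$ on self-pairs.

**Theorem 3.** *Consider cross-entropy with hard labels. Suppose that the law of $x$ is atomless, or uniform on a finite set with at least two points in each class.*

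*(a) If $\alpha=1$, put $w_\rho:=\frac12\log(1/\rho)$. Then $J^*_\rho=(1+o(1))\,\sigma\sqrt{\rho w_\rho}\;\mathbb P(y\ne y')$, and every near-minimizer satisfies*
$$\sigma^{-1}\sqrt{\rho/w_\rho}\;\|g_\rho-g_\rho'\|^2\longrightarrow\mathbb 1_{y\ne y'}\quad\text{in }L^1.$$

*(b) If $\alpha<1$, then $J^*_\rho\asymp\rho^{(1+\alpha)/(3+\alpha)}$, and every family with $J_\rho(g_\rho,f_\rho)=O(J^*_\rho)$ satisfies*
$$\liminf_{\rho\to0}\frac{\mathbb E[\|g_\rho-g_\rho'\|^2;\,y=y']}{\mathbb E\|g_\rho-g_\rho'\|^2}>0.$$

Together with Theorem 2, this shows that collapse occurs exactly when $\alpha\ge1$. If a class collapses, all its same-class mixtures land on one point, where they are confused with mixtures that contain a trace of another class. For $\alpha<1$ such traces are frequent enough that it pays to keep the class spread out.

### 4.4 Deep ReLU Networks

Let $\mathcal D$ be the empirical distribution of $n$ examples with distinct inputs. Consider a chain of fully connected ReLU blocks of fixed depths and unrestricted widths. Each block begins and ends with an affine map and has at least one ReLU layer. The last block has at least $4+\lceil\log_2K\rceil$ ReLU layers, and is followed by a softmax in the case of cross-entropy.

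Between consecutive blocks is an eligible layer. It standardizes each coordinate with its mean and standard deviation over the clean training set, sending constant coordinates to zero. It then multiplies by a learned gain vector $\gamma_k$ to produce $g_k$. The input layer may also be eligible.

The objective is the NFM loss averaged over $k\in\mathcal S$, plus weight decay on all weight matrices and gains:
$$L_n^{NFM}+\rho\Big(\sum_l\|W_l\|_F^2+\sum_k\|\gamma_k\|^2\Big).$$

**Theorem 4.** *Assume the setting of Theorem 2 or Theorem 3. Take any family of networks whose objective is within $o(\sqrt\rho)$ of the infimum over widths and parameters. Then the conclusion of that theorem about $g_\rho$ holds for $g_k$ at every eligible hidden layer $k$, with $\rho$ replaced by $|\mathcal S|\rho$.*

For example, with the square loss and any such training set,
$$\frac{\sqrt{|\mathcal S|\rho}}{\sigma}\,\|g_k(x_i)-g_k(x_j)\|^2\longrightarrow\|y_i-y_j\|$$
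for all $i,j$ and all eligible hidden layers $k$.

## 5 Conclusion

Mixing and noise together turn supervised learning into the estimation of a mixing weight, and the cost of this estimation determines the hidden geometry.

Our results concern near-global minimizers with unrestricted width and weak weight decay. They do not describe training dynamics or robustness to input perturbations. For cross-entropy, two cases remain open: general soft labels with $\alpha<3/2$, and finite training sets with self-pairs retained when $\alpha\le1$. It would also be interesting to measure the exponent $1+1/m$ in trained networks.

## References

[1] S. H. Lim, N. B. Erichson, F. Utrera, W. Xu, M. W. Mahoney. Noisy feature mixup. arXiv:2110.02180.

[2] H. Zhang, M. Cisse, Y. Dauphin, D. Lopez-Paz. mixup: Beyond empirical risk minimization. ICLR, 2018.

[3] V. Verma et al. Manifold mixup: Better representations by interpolating hidden states. ICML, 2019.

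[4] C. Bishop. Training with noise is equivalent to Tikhonov regularization. Neural Computation, 1995.

[5] L. Zhang, Z. Deng, K. Kawaguchi, A. Ghorbani, J. Zou. How does mixup help with robustness and generalization? arXiv:2010.04819.

[6] N. B. Erichson et al. NoisyMix: Boosting model robustness to common corruptions. arXiv:2202.01263.

[7] J. Hanselle, V. Margraf, C. Damke, E. Hüllermeier. Unification and optimization of robust supervised learning. arXiv:2605.28165.

[8] M. Chidambaram et al. Towards understanding the data dependency of mixup-style training. ICLR, 2022.

[9] V. Papyan, X. Y. Han, D. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. PNAS, 2020.

[10] D. Mixon, H. Parshall, J. Pi. Neural collapse with unconstrained features. arXiv:2011.11619.

[11] Q. Fisher, H. Meng, V. Papyan. Pushing boundaries: Mixup's influence on neural collapse. arXiv:2402.06171.

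[12] P. Súkeník et al. Neural collapse vs. low-rank bias: Is deep neural collapse really optimal? NeurIPS, 2024.

[13] P. Súkeník, C. Lampert, M. Mondelli. Neural collapse is globally optimal in deep regularized ResNets and transformers. arXiv:2505.15239.

[14] G. Andriopoulos et al. The prevalence of neural collapse in neural multivariate regression. arXiv:2409.04180.

[15] A. Rangamani, A. Unal. Deep neural regression collapse. arXiv:2603.23805.

[16] C. Shannon. Communication in the presence of noise. Proc. IRE, 1949.

[17] N. Brunel, J.-P. Nadal. Mutual information, Fisher information, and population coding. Neural Computation, 1998.

[18] C. Stringer et al. High-dimensional geometry of population responses in visual cortex. Nature, 2019.

[19] R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli, 1995.

[20] I. J. Schoenberg. Metric spaces and positive definite functions. Trans. AMS, 1938.

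[21] G. Székely, M. Rizzo. Energy statistics: A class of statistics based on distances. J. Statist. Plann. Inference, 2013.

[22] B. Simon. Trace Ideals and Their Applications, 2nd ed. AMS, 2005.

---

# Supplementary Material (SM)

**Organizational Details.**

- Section A proves the lower bounds, including Theorem 1(a).
- Section B proves Theorem 1(b).
- Section C proves Theorem 2, Corollary 1 and Proposition 1.
- Section D proves Theorem 3.
- Section E proves Theorem 4.

## A NFM Through the Lens of Parameter Estimation

Let $Q_a$ be the law of $(\mathbb 1+\tau\xi^{mult})\odot a+\sigma\xi^{add}$, and let $\pi_\alpha$ be the $Beta(\alpha,\alpha)$ density.

**Lemma 1.** *The family $\lambda\mapsto Q_{M_\lambda(a,b)}$ has Fisher information at most $\|a-b\|^2/\sigma^2$. Moreover, the total variation distance satisfies $D_{TV}(Q_a,Q_b)\le\|a-b\|/(2\sigma)$.*

*Proof.* The coordinates are independent, with laws of the form $\mathcal N(z,\sigma^2+\tau^2z^2)$. With $u=\tau^2z^2/\sigma^2$, the information about $z$ is
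$$\frac{1+u+2\tau^2u}{\sigma^2(1+u)^2}\le\frac1{\sigma^2},$$
since $2\tau^2\le1$. Summing over coordinates gives the first claim. The total variation distance is at most half the integral over $\lambda\in[0,1]$ of the mean absolute score. Cauchy–Schwarz gives the second claim. ∎

We use the van Trees inequality [19] in the following form. Let $\chi\ne0$ be a compactly supported $C^1$ function with derivative $\dot\chi$. If a parameter has prior density $\chi^2/\|\chi\|^2$ in a smooth model with Fisher information at most $s$, then every estimator has mean squared error at least $(s+4\|\dot\chi\|^2/\|\chi\|^2)^{-1}$.

**Lemma 2.** *Fix $x,x'$ and put $s=\|g-g'\|^2/\sigma^2$. Let $I\subset(0,1)$ be a compact interval, and let $\chi\neq0$ be $C^1$, supported in $I$, with $\chi^2\le\pi_\alpha$. Then*
$$\mathbb E\big[\ell(t_\lambda,f(Z));\lambda\in I\,\big|\,x,x'\big]\ge\frac12\min_{\lambda\in I}w_\lambda(\eta,\eta')\cdot\frac{\|\chi\|^2}{s+4\|\dot\chi\|^2/\|\chi\|^2}.$$

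*Proof.* We may assume $\eta\ne\eta'$. For a fixed output $u$, the nonnegative function $\lambda\mapsto\ell(t_\lambda,u)$ is either infinite on all of $I$, or has second derivative $w_\lambda>0$ there. Let $\hat\lambda(u)$ be its minimizer on $I$, or an endpoint of $I$ in the infinite case. Strong convexity gives
$$\ell(t_\lambda,u)\ge\tfrac12\Big(\min_{\nu\in I}w_\nu\Big)(\lambda-\hat\lambda(u))^2\qquad(\lambda\in I).$$
Replace $\pi_\alpha$ by $\chi^2$, and apply the van Trees inequality and Lemma 1 to the estimator $\hat\lambda(f(Z))$. ∎

*Proof of Theorem 1(a).* Consider cross-entropy first. For $\lambda,\nu\in(0,1)$ we have, coordinatewise,
$$t_\nu\le\max\Big\{\frac\nu\lambda,\frac{1-\nu}{1-\lambda}\Big\}\,t_\lambda,\qquad\text{and hence}\qquad w_\lambda\le\max\Big\{\frac\nu\lambda,\frac{1-\nu}{1-\lambda}\Big\}\,w_\nu.\tag{1}$$
The maximum is at most $1/\mu$, so averaging over $\nu$ gives $w_\lambda\le w/\mu$. Since $\alpha>1$, the function $\pi_\alpha/\mu$ is integrable. We can therefore choose finitely many disjoint intervals $I$, and functions $\chi_I$ as in Lemma 2, such that
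$$\min_Iw_\lambda\ge(1-\tfrac\epsilon2)\max_Iw_\lambda,\qquad\int_0^1\Big(\pi_\alpha-\sum_I\chi_I^2\Big)\frac{d\lambda}\mu\le\frac\epsilon2.$$
By (1), this choice can be made to depend only on $\epsilon$ and $\alpha$. It follows that
$$\sum_I\|\chi_I\|^2\min_Iw_\lambda\ge(1-\tfrac\epsilon2)^2w\ge(1-\epsilon)w.$$
For the square loss, $w_\lambda=w$, and the same bound holds as soon as $\sum_I\|\chi_I\|^2\ge1-\epsilon$.

Now sum Lemma 2 over $I$, set $C=\max_I4\|\dot\chi_I\|^2/\|\chi_I\|^2$, and average over $x,x'$. ∎

**Lemma 3.** *Consider cross-entropy with hard labels and $\alpha=1$. As $s_0\to\infty$, uniformly in $g$ and $f$,*
$$\mathcal L(g,f)\ge\frac{1-o(1)}2\,\mathbb E\frac{\sigma^2(\log s_0)\,\mathbb 1_{y\ne y'}}{\|g-g'\|^2+s_0\sigma^2}.$$

*Proof.* If $y\ne y'$, then $w_\lambda=1/(\lambda(1-\lambda))\ge1/\mu$. Fix $\epsilon\in(0,1)$ and a $C^1$ function $0\le\chi\le1$ supported in $[1,1+\epsilon]$, with $\|\chi\|^2\ge(1-\epsilon)\epsilon$. By Lemma 2 with $\chi(\cdot/u)$, the interval $[u,(1+\epsilon)u]$ contributes at least
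$$\frac{(1-\epsilon)\epsilon}{2(1+\epsilon)(s+C_\epsilon u^{-2})}.$$
The range $[\sqrt{C_\epsilon/s_0},\frac12]$ contains at least $\frac{\log s_0}{2\epsilon}-O_\epsilon(1)$ non-overlapping intervals of this kind. Add their contributions and those of their reflections about $\frac12$. Then let $\epsilon\to0$. ∎

## B Attaining the Lower Bound

We first remove the multiplicative noise from all upper bounds.

**Lemma 4.** *Let $g$ be bounded, and let $\ell(t,f(z))$ grow at most polynomially in $z$, uniformly over labels $t$. The loss of $(g,f)$ at $\tau=0$ can be approximated arbitrarily well, at any $\tau$, by a centered representation with the same pairwise distances.*

*Proof.* At $\tau=0$ the head can undo a translation, so we may center $g$. Let $A=B^{-1/2}(I,\dots,I)^T$ stack $B$ copies of the identity. This is an isometry. Use the pair $(Ag,f\circ A^T)$. Given $a=M_\lambda(g,g')$, the input to $f$ is Gaussian, with mean $a$ and independent coordinates of variance $\sigma^2+\tau^2(a^j)^2/B$. Let $B\to\infty$ and apply dominated convergence to the densities. ∎

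*Proof of Theorem 1(b).* By Lemma 4, take $\tau=0$. Fix $\kappa>0$ with $2\kappa^2\le\epsilon/2$. For finitely valued $\psi$, we construct pairs whose normalized squared distances are within $2\kappa^2$ of those of $\psi$, and for which
$$\limsup_{R\to\infty}R^2\mathcal L\le\frac{\sigma^2}2\,\mathbb E\frac{w(\eta,\eta')}{\|\psi-\psi'\|^2+2\kappa^2}.\tag{2}$$
This suffices. Indeed, $w$ is bounded, since $w_\lambda\le2/\mu$ for cross-entropy. So the right side of (2) is continuous in $\psi\in L^2$, where finitely valued maps are dense.

*The representation.* Put $\delta=R^{-3}$. Round $\eta$ to a function $\bar\eta$ with $R^{O(1)}$ values and $\|\bar\eta-\eta\|_1=O(\delta)$. For cross-entropy, choose these values to be probability vectors with entries at least $\delta$.

Partition $\mathcal X$ into $N=R^{O(1)}$ cells on which $\psi$ and $\bar\eta$ are constant. On cell $c$, set $g=Rv_c$ with $v_c=(\psi_c,\kappa e_c)$, where $e_c\in\mathbb R^N$ is a standard basis vector. The last $N$ coordinates are tags that identify the mixed cells.

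*The head.* Let $s_c(z)$ be the $c$th tag coordinate of $z$ divided by $\kappa R$, and let $r=(\log R)/R$. Define
$$G_c=4(s_c-r)_+,\qquad\Lambda_{cc'}=\frac{\langle z/R-v_{c'},\,v_c-v_{c'}\rangle}{\|v_c-v_{c'}\|^2},$$
$$b_c=\min\Big\{G_c,\Big(1-\sum_{c'\ne c}\min\{G_{c'},(\Lambda_{c'c})_+\}\Big)_+\Big\},\qquad f(z)=\sum_cb_c\bar\eta_c.\tag{3}$$
For cross-entropy, clip the entries of $f$ to $[\delta,1]$ and normalize. Note that $\Lambda_{cc'}+\Lambda_{c'c}=1$.

*The loss.* Condition on $x,x',\lambda$, and let $c,c'$ be the cells of $x,x'$. By symmetry, assume $\lambda=\mu$. If $c\ne c'$, then $\hat\mu:=\Lambda_{cc'}(Z)$ is Gaussian with mean $\mu$ and variance $\sigma^2/(R^2\|v_c-v_{c'}\|^2)$.

Consider the event that all $N$ values $s_{c''}(Z)$, and $\hat\mu$ when defined, lie within $r$ of their means. Its complement has probability at most $2(N+1)e^{-\kappa^2\log^2R/(2\sigma^2)}$. Since the loss is always $R^{O(1)}$, the complement is negligible.

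On the event, $G_{c''}=b_{c''}=0$ for $c''\notin\{c,c'\}$. Write $\bar t_\nu=M_\nu(\bar\eta,\bar\eta')$. If $c=c'$, then $f=\bar t_\mu$. Otherwise $G_{c'}\ge1$ for large $R$, and (3) gives
$$b_c=\min\{G_c,\hat\mu_+\},\qquad b_{c'}=1-b_c,\qquad f=\bar t_{b_c}.$$
Replacing the target $t_\mu$ by $\bar t_\mu$ changes the loss by $O(\delta\log R)=o(R^{-2})$. Two cases remain for $c\ne c'$.

- *Case $\mu<3r$.* This has probability $O(r^\alpha)$, and $|b_c-\mu|\le4r$. The square loss is $O(r^2)$. The cross-entropy term is at most $\|\bar t_\mu-f\|_1\log(1/\delta)=O(r\log R)$. Under the assumptions on $\alpha$, both contribute $o(R^{-2})$.
- *Case $\mu\ge3r$.* Here $G_c\ge4(\mu-2r)\ge\mu+r$, so $b_c=\hat\mu$. By Taylor's theorem, the loss is $\frac12w_\nu(\bar\eta,\bar\eta')(\hat\mu-\mu)^2$ for some $\nu$ with $|\nu-\mu|\le r$. By (1), $w_\nu\le(1-r/\mu)^{-1}w_\mu$.

Therefore
$$R^2\mathcal L\le\frac{\sigma^2}2\,\mathbb E\Big[\frac{(1-r/\mu)^{-1}\,w_\lambda(\bar\eta,\bar\eta')}{\|\psi-\psi'\|^2+2\kappa^2};\ \mu\ge3r\Big]+o(1).$$
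The integrand is at most $C$ for the square loss and $C/\mu$ for cross-entropy. Since $w_\lambda(p,q)$ is continuous in $(p,q)$, dominated convergence gives (2). ∎

## C NFM Through the Lens of Metric Embeddings

**Lemma 5.** *In each case of Theorem 2, there is a bounded measurable map $\psi$ into a separable Hilbert space with $\|\psi-\psi'\|^2=\sqrt{w(\eta,\eta')}$.*

*Proof.* Schoenberg's theorem [20] states that a Hilbert space, equipped with the square root of its metric, embeds isometrically into a Hilbert space. It therefore suffices to show that $w$ is a squared Hilbert distance. Continuity of $w$ then gives measurability and separability. Cases 1 and 3 are immediate.

In case 2 we work one coordinate at a time. For $p,q>0$,
$$\frac{(p-q)^2}{M_\lambda(p,q)}=\frac p\lambda+\frac q{1-\lambda}-\frac{pq}{\lambda(1-\lambda)M_\lambda(p,q)}.$$
Put $a=\alpha-1\ge\frac12$. The expectation over $\lambda$ equals
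$$\frac{2\alpha-1}{\alpha-1}\,\big[\Gamma(p,p)+\Gamma(q,q)-2\Gamma(p,q)\big],\qquad\Gamma(p,q):=\mathbb E_{\nu\sim Beta(a,a)}\frac{pq}{M_\nu(p,q)}.$$
It remains to show that the kernel $\Gamma$ is positive semidefinite. We use the classical Beta integral $\mathbb E_\nu M_\nu(p,q)^{-2a}=(pq)^{-a}$. For $a=\frac12$ it gives $\Gamma=\sqrt{pq}$. For $a>\frac12$, combine it with $u^{-1}=(2a-1)\int_0^\infty s^{2a-2}(u+s)^{-2a}ds$ to get
$$\Gamma(p,q)=(2a-1)\int_0^\infty s^{2a-2}\,\frac p{(p+s)^a}\,\frac q{(q+s)^a}\,ds.$$
Both kernels are positive semidefinite. The case $pq=0$ follows by continuity. ∎

*Proof of Theorem 2.* Write $w=w(\eta,\eta')$. The map $\psi$ of Lemma 5 has $\mathcal E(\psi)=\frac{\sigma^2}2\mathbb E\sqrt w$. We also have $\mathbb E\|g\|^2\ge\frac12\mathbb E\|g-g'\|^2$, with equality for centered $g$. Applying Theorem 1(b) with $R^2=\sigma/\sqrt\rho$, and then letting $\epsilon\to0$, gives
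$$J^*_\rho\le(1+o(1))\,\sigma\sqrt\rho\;\mathbb E\sqrt w.$$

For the converse, use Theorem 1(a) with $\epsilon\to0$ so slowly that $C(\epsilon,\alpha)\sqrt\rho\to0$. Put
$$\Delta=\frac{\sqrt\rho}\sigma\big(\|g-g'\|^2+C(\epsilon,\alpha)\sigma^2\big).$$
Uniformly in $(g,f)$,
$$\frac{2J_\rho(g,f)}{\sigma\sqrt\rho}+o(1)\ge(1-\epsilon)\,\mathbb E\Big[\frac w\Delta+\Delta\Big]=(1-\epsilon)\Big(2\,\mathbb E\sqrt w+\mathbb E\frac{(\Delta-\sqrt w)^2}\Delta\Big).\tag{4}$$
This proves the formula for $J^*_\rho$. For a near-minimizer, (4) also shows that $\mathbb E\Delta$ is bounded and that the last expectation tends to zero. By Cauchy–Schwarz,
$$\big(\mathbb E|\Delta-\sqrt w|\big)^2\le\mathbb E\Delta\cdot\mathbb E\frac{(\Delta-\sqrt w)^2}\Delta\longrightarrow0.\qquad∎$$

*Proof of Corollary 1.* On mean-zero functions $\phi\in L^2$ of $x$, define positive operators by
$$\langle\phi,T_\rho\phi\rangle=\frac{\sqrt\rho}\sigma\|\mathbb E[\phi g_\rho]\|^2=-\frac{\sqrt\rho}{2\sigma}\,\mathbb E\big[\phi\phi'\|g_\rho-g_\rho'\|^2\big],$$
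$$\langle\phi,T\phi\rangle=\|\mathbb E[\phi\psi]\|^2=-\tfrac12\,\mathbb E\big[\phi\phi'\|\eta-\eta'\|\big].$$
Their nonzero eigenvalues are those of $(\sqrt\rho/\sigma)\mathrm{Cov}(g_\rho)$ and $\mathrm{Cov}(\psi)$, respectively. By Theorem 2, the traces converge, and so do the quadratic forms for bounded $\phi$. Hence $T_\rho\to T$ weakly.

For positive trace-class operators, weak convergence together with convergence of traces implies convergence in trace norm, and therefore $\ell^1$ convergence of the ordered eigenvalues [22, Chapters 1–2]. It remains to bound the eigenvalues $\theta_i$ of $T$.

For the upper bound, cover the support of $\eta$ by at most $N$ cells of diameter $O(N^{-1/m})$. Replacing $\psi$ by one of its values on each cell costs $O(N^{-1/m})$ in mean square. Thus $N\theta_{2N}\le\sum_{i>N}\theta_i\le CN^{-1/m}$.

For the lower bound, place in the given ball $N$ disjoint copies of a smooth function with integral zero, scaled to width $cN^{-1/m}$. Every $u$ in their span satisfies $\|\nabla u\|\le CN^{1/m}\|u\|$. Let $\phi$ be the density of $u(p)\,dp$ with respect to the law of $\eta$, evaluated at $\eta(x)$. Then $\mathbb E\phi=0$ and $\mathbb E\phi^2\le C\|u\|^2$. The Fourier formula for the energy distance [21] and Jensen's inequality give
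$$\langle\phi,T\phi\rangle=-\tfrac12\iint\|p-q\|\,u(p)u(q)\,dp\,dq=c_m\int\frac{|\hat u(\omega)|^2}{\|\omega\|^{m+1}}\,d\omega\ge cN^{-1-1/m}\|u\|^2.$$
By the min–max principle, $\theta_N\ge cN^{-1-1/m}$. ∎

*Proof of Proposition 1.* (a) For any shape $\psi$ and any $a,\kappa>0$, the points $g(x_i)=a(\psi(x_i),\kappa e_i)$ are linearly independent. The linear head that sends them to $\eta(x_i)$ has $\mathcal L=0$.

(b) Put $E=8\sigma^2\log(1/\rho)$. Send the distinct values of $\eta$ to the vertices of a regular simplex with squared edge length $E$, translated so that $\mathbb Eg=0$. Nearest-vertex decoding has loss $O(e^{-E/(8\sigma^2)})=O(\rho)$. Hence $J^*_\rho\le(1+o(1))\frac{\rho E}2\mathbb P(\eta\ne\eta')$, and every near-minimizer satisfies
$$\mathbb E\|g-g'\|^2\le(1+o(1))\,E\,\mathbb P(\eta\ne\eta').$$
If $\eta(x_i)\ne\eta(x_j)$, testing between the two Gaussians gives $\mathcal L\ge c\,\Phi(-\|g(x_i)-g(x_j)\|/(2\sigma))$, where $\Phi$ is the normal distribution function. Since $\mathcal L=O(\rho\log(1/\rho))$, each such pair has squared distance at least $(1-o(1))E$. These pairs exhaust the displayed bound, which proves the claim. ∎

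## D The Threshold for Neural Collapse

Let $h(a,b)=a\log(a/b)-a+b\ge0$. For a probability vector $t$ and a positive vector $F$, we have $\ell(t,F/\|F\|_1)\le\sum_jh(t^j,F^j)$, with equality if $\|F\|_1=1$. Also $h(a,b)\le(a-b)^2/(2\min\{a,b\})$.

**Lemma 6 (Spread classes).** *In the setting of Theorem 3, fix $\kappa\in(0,\frac14]$. There are pairs $(g_R,f_R)$ with $\mathbb E\|g_R\|^2\le R^2(\mathbb P(y\ne y')+\kappa^2)$ such that, as $R\to\infty$,*
$$\mathcal L=O(R^{-1-\alpha})\ \text{ if }\alpha<1,\qquad\mathcal L\le(1+o(1))\,\mathbb P(y\ne y')\frac{\sigma^2\log R}{2R^2}\ \text{ if }\alpha=1.$$

*Proof.* By Lemma 4, take $\tau=0$ and center at the end. We need a unit vector $U(x)$ and a Lipschitz function $\vartheta$ for which $\vartheta_0:=\vartheta(M_\lambda(U,U'))$ satisfies
$$0\le\vartheta_0\le2\mu,\qquad\mathbb E[e^{-\kappa R\vartheta_0};x\ne x']=O(R^{-\alpha}).\tag{5}$$
Since $\mathbb Ee^{-A\mu}\le CA^{-\alpha}$ for all $A>0$, the following choices work.

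- On a finite set, take $U(x_i)=e_i$ and $\vartheta(u)=\frac12-\sum_i(u^i-\frac12)_+$. Then $\vartheta_0=\mu$ whenever $x\ne x'$.
- For atomless inputs, take $U(x)$ uniformly distributed on the unit sphere of $\mathbb R^4$, and $\vartheta(u)=1-\|u\|$. Then $\mu\|U-U'\|^2/4\le\vartheta_0\le2\mu$, and $\mathbb E\|U-U'\|^{-2\alpha}<\infty$.

Set $g=R(y,\kappa U)$. For $z=(Rs,\kappa Ru)$, define $f=F/\|F\|_1$, where
$$\hat t^j=\min\Big\{2s^j,\ \tfrac12\big(1+s^j-\max_{l\ne j}s^l\big)\Big\},\qquad F^j=\mathrm{clip}_{[1/R,1]}(\hat t^j)\;e^{-R(\kappa\vartheta(u)-s^j)_+}.\tag{6}$$
Write $t=t_\lambda$, and let $W=C_0(1+\|\xi^{add}\|)$. Here $C_0\ge1$ is independent of $R$ and is chosen so that
$$R\|s-t\|_\infty+\kappa R|\vartheta(u)-\vartheta_0|\le W.$$
The variable $W$ has Gaussian tails and is independent of $(x,x',\lambda)$.

*Absent classes.* If $t^j=0$, then $h(0,F^j)=F^j\le2WR^{-1}e^{W-\kappa R\vartheta_0}$. By (5), these classes contribute $O(R^{-1-\alpha})$.

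*Present classes.* If $t^j>0$, put $a=Rt^j\ge R\mu$. Since $\max_{l\ne j}t^l=1-t^j$, the second argument of the minimum in (6) equals $(a+X)/R$ with $|X|\le W$. Also $R(\kappa\vartheta(u)-s^j)\le W-a/2$.

If $a<4W$, then $e^{-W}\le RF^j\le5W$. If $a\ge4W$, then the exponential factor is $1$, the minimum is its second argument, and clipping can only move $\hat t^j$ toward $t^j$. Therefore
$$R\,h(t^j,F^j)=h(a,RF^j)\le\frac{X^2}{2(a-W)}\mathbb 1_{a\ge4W}+CW^2\,\mathbb 1_{a<4W}\le\frac{CW^3}{1+a}.\tag{7}$$
For $\alpha<1$ we have $\mathbb E(1+R\mu)^{-1}=O(R^{-\alpha})$, which proves the first claim.

For $\alpha=1$, a class with $t^j\ge\frac12$ contributes $O(R^{-2})$ by (7). A second class is present only if $y\ne y'$, and it has $a=R\mu$. For this class, when $a\ge4W$, the maximum in (6) is attained at the majority class. So $X$ is then half the difference of two noise coordinates, a variable of variance $\sigma^2/2$.

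By (7), the expected loss of this class is at most $(\sigma^2/4+o(1))/(Ra)$ as $a\to\infty$, uniformly in $R$, and is always at most $C/(R(1+a))$. Integrating over $\mu$, which has density $2$ on $[0,\frac12]$, proves the second claim. ∎

**Lemma 7 (The cost of collapse).** *In the setting of Theorem 3, let $\beta\in(0,1]$, and let $P$ be sufficiently large in terms of $\beta,\sigma,\mathcal D$. Suppose that $\mathbb E\|g-g'\|^2\le P$ and $\mathbb E[\|g-g'\|^2;y=y']\le\beta P$. Then*
$$\mathcal L(g,f)\ge c\,P^{-(1+\alpha)/2}\,\Omega(\beta),\qquad\Omega(\beta):=\inf_{v>0}\Big[\beta^{-\alpha/2}v+\Big(\log\frac1{2ev}\Big)_+\Big],$$
*where $c$ depends only on $\alpha,\sigma,\mathcal D$. Moreover, $\Omega(1)>0$ and $\Omega(\beta)\to\infty$ as $\beta\to0$.*

*Proof.* Choose $p_0>0$ such that, given $x$, the events $\{y'=y,\,x'\ne x\}$ and $\{y'\ne y\}$ each have probability at least $p_0$. Put $\mu_0=\sigma\sqrt{p_0/(32P)}$, and take $P$ large enough that $\mu_0/\sqrt\beta\le\frac12$.

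By Markov's inequality, with probability at least $\frac12$ over $x$, both hypotheses hold conditionally on $x$ with $4P$ in place of $P$. Fix such an $x$, of class $j$, and define
$$A=\{y'=y,\ x'\ne x,\ \|g-g'\|^2\le8\beta P/p_0,\ 1-\lambda\le\mu_0/\sqrt\beta\},$$
$$B=\{y'\ne y,\ \|g-g'\|^2\le8P/p_0,\ \mu_0/2\le1-\lambda\le\mu_0\}.$$
Markov's inequality gives $\mathbb P(A|x)\ge c\mu_0^\alpha\beta^{-\alpha/2}$ and $\mathbb P(B|x)\ge c\mu_0^\alpha$. On both events, $\|M_\lambda(g,g')-g\|\le\sigma/2$. By Lemma 1, the conditional law of $Z$ is then within $\frac14$ of $Q_{g(x)}$ in total variation.

Let $q$ be a median of $1-f^j$ under $Q_{g(x)}$.

- On $A$, the loss is $-\log f^j\ge1-f^j$, which is at least $q$ with probability at least $\frac14$.
- On $B$, with probability at least $\frac14$, the class of $x'$ receives mass at most $q$, while its target is at least $\mu_0/2$. Its term $h$ is then at least $\frac{\mu_0}2\big(\log\frac{\mu_0}{2eq}\big)_+$.

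Adding the two contributions and setting $v=q/\mu_0$ gives the bound. Positivity of $\Omega(1)$ is clear, and divergence follows by splitting the infimum at $v=\beta^{\alpha/4}$. ∎

*Proof of Theorem 3.* (a) Apply Lemma 6 with $R^2=\frac\sigma2\sqrt{w_\rho/\rho}$, so that $\log R=(1+o(1))w_\rho/2$. Letting $\kappa\to0$ gives the upper bound on $J^*_\rho$.

Next apply Lemma 3 with $s_0=\rho^{-1/2}$, and put $\Delta=\sigma^{-1}\sqrt{\rho/w_\rho}\,\|g-g'\|^2+\sigma/\sqrt{w_\rho}$. Then
$$\frac{2J_\rho(g,f)}{\sigma\sqrt{\rho w_\rho}}+o(1)\ge(1-o(1))\,\mathbb E\Big[\frac{\mathbb 1_{y\ne y'}}\Delta+\Delta\Big].$$
We conclude as in (4).

(b) Put $R=\rho^{-1/(3+\alpha)}$, so that $\rho R^2=R^{-1-\alpha}$. Lemma 6 gives $J^*_\rho=O(\rho R^2)$. For the matching lower bound, either $\mathbb E\|g-g'\|^2>R^2$ and the penalty is at least $\rho R^2/2$, or Lemma 7 applies with $P=R^2$ and $\beta=1$.

Now suppose $J_\rho(g,f)\le C\rho R^2$. Then $\mathcal L\le CR^{-1-\alpha}$ and $\mathbb E\|g-g'\|^2\le P:=2CR^2$. If the ratio in the theorem is at most $\beta$ for arbitrarily small $\rho$, then Lemma 7 bounds $\Omega(\beta)$ by a constant independent of $\beta$. This is impossible for small $\beta$. ∎

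## E Deep ReLU Networks

*Proof of Theorem 4.* Put $\tilde\rho=|\mathcal S|\rho$, and let $\mathcal S_+$ be the set of eligible hidden layers. If the input layer is eligible, let $\mathcal L^*_0$ be the infimum of its loss over all measurable predictors. Otherwise let $\mathcal L_0^*=0$.

Standardization gives $\|\gamma_k\|^2\ge\mathbb E\|g_k\|^2$. After removing the constant in the loss and multiplying by $|\mathcal S|$, the objective of every network is therefore at least
$$\mathcal L^*_0+\sum_{k\in\mathcal S_+}J_{\tilde\rho}(g_k,f_k).\tag{8}$$

Let $(g,f)$ be the pair of scale $R$ used to bound $J^*_{\tilde\rho}$ from above. Its head is (3), with one cell per training point, or (6). We will build a network whose objective, in the same normalization, is at most
$$\mathcal L_0^*+|\mathcal S_+|\,J_{\tilde\rho}(g,f)+o(\rho R^2)+o(R^{-2}).\tag{9}$$
In all cases, both error terms and the tolerance $o(\sqrt\rho)$ are $o(J^*_{\tilde\rho})$. Each summand in (8) is at least $J^*_{\tilde\rho}$. Hence (9) implies that each $(g_k,f_k)$ is a near-minimizer, or has value $O(J^*_{\tilde\rho})$ in the setting of Theorem 3(b). Theorems 2 and 3 then give the result.

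*All blocks except the last.* Discard the constant coordinates of $g$, which neither head uses. One ReLU layer can interpolate $x_i\mapsto g(x_i)$. Let all further layers before the last block compute the identity, using $z=z_+-(-z)_+$. Set each gain equal to the standard deviation of the corresponding coordinate of $g$. Then $g_k=g$ for all $k\in\mathcal S_+$, and a noisy mixture inserted at any of these layers reaches the last block unchanged.

Standardization ignores positive rescaling. By homogeneity of ReLU, the weight matrices of these blocks can therefore be made arbitrarily small.

*The last block.* The piecewise linear part of (3) needs three ReLU layers. That of (6) needs at most $1+\lceil\log_2K\rceil$. Both use a bounded number of bounded weights, since biases are not penalized. Composing with the map $A^T$ of Lemma 4 preserves Frobenius norms.

For cross-entropy, the logits also require the logarithm of a value clipped to $[R^{-3},1]$ or $[R^{-1},1]$. One more layer computes it to uniform accuracy $R^{-3}$ by linear interpolation, which changes the loss by at most $2R^{-3}$. The slope changes of the interpolant sum in absolute value to at most $2R^3$.

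After balancing the incoming and outgoing weights of these units, the block output $F_1$ is $R^3$ times the output of a network with squared weight norm $O(1)$. Any spare layers compute the identity. Spreading the factor $R^3$ evenly over at least five affine maps gives squared weight norm $O(R^{6/5})=o(R^2)$. This proves (9) when the input layer is not eligible.

*An eligible input layer.* The optimal predictor at the input layer is the conditional mean of $t_\lambda$ given the noisy mixed input. It is a ratio of Gaussian mixtures, so it is continuous, and it has positive entries in the case of cross-entropy. By universal approximation, a network $F_0$ with one ReLU layer approximates it, or its logarithm for cross-entropy, within $R^{-3}$ on the ball of radius $R$.

Next choose a linear functional that separates the training points, and let $H$ be a piecewise linear function of it. We require $H(x_i)\in[0,1]$, and $H=R$ outside slabs of width $e^{-R}$ around the training points.

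Carry $F_0$ and $H$ through the network as extra coordinates, restoring their means with biases. If necessary, perturb them slightly so that none is constant on the training set. They are bounded on the training set, so their gains are $O(1)$. With $\theta=\mathrm{clip}_{[0,1]}(3H/R-1)$, one final ReLU layer outputs
$$\mathrm{clip}_{[-R^3\theta,\,R^3\theta]}(F_0)+\mathrm{clip}_{[-R^3(1-\theta),\,R^3(1-\theta)]}(F_1).$$
This is again $R^3$ times the output of a network with squared weight norm $O(1)$, and it fits within the allowed depth. The loss is always $R^{O(1)}$.

Outside events of superpolynomially small probability, the output is $F_0$ when the input is mixed and $F_1$ when a hidden layer is mixed. So the input-layer loss is $\mathcal L^*_0+o(R^{-2})$, and each hidden-layer loss is $\mathcal L(g,f)+o(R^{-2})$. This proves (9). ∎
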